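# Strong Convergence Theorems for Split Equality Fixed Point Problems with Growing Lipschitz Constants in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split equality fixed point problem for quasi-asymptotically pseudo-contractive mappings that need not be uniformly Lipschitzian. Suppose that the asymptotic sequence $l_n\downarrow1$ is known and that the $n$-th iterates are $L_n$-Lipschitzian with $\liminf_n(l_n-1)L_n=0$. We give a projection scheme that converges strongly to the nearest solution whenever a solution exists. It needs no demiclosedness, summability or boundedness assumption, and it uses neither $L_n$ nor any operator norm. The growth condition is sharp for regular sequences $l_n-1$, including $n^{-\alpha}$, $1/\log(n+1)$ and $q^n$. For these sequences, in infinite dimensions, no deterministic method based on evaluating the mappings converges strongly for all problems with $L_n=O(1/(l_n-1))$.

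**Keywords:** Split equality fixed point problems; quasi-asymptotically pseudo-contractive mappings; growth of Lipschitz constants; strong convergence

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set whose image under a linear operator lies in another such set. Moudafi [2] considered a version with two unknowns. Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. For mappings $T,S$ with fixed point sets $F(T)\subset H_1$ and $F(S)\subset H_2$, the *split equality fixed point problem* (SEFPP) is to find a point of

$$\Omega=\{(p,q)\in F(T)\times F(S):Ap=Bq\}.\tag{1.1}$$

In 2015, Chang, Wang and Qin [3] treated Lipschitzian quasi-pseudo-contractive mappings and obtained strong convergence under semi-compactness. In 2018, Niu, Zhou, Zhang and Qin [4] considered *quasi-asymptotically pseudo-contractive* mappings, that is, mappings with $F(T)\ne\emptyset$ and

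$$\|T^nx-p\|^2\le l_n\|x-p\|^2+\|T^nx-x\|^2\qquad(p\in F(T),\ n\ge1),\tag{1.2}$$

where $1\le l_n\to1$. Their Theorem 3.1 asserts strong convergence of a shrinking projection scheme without semi-compactness. It assumes that

- $T$ and $S$ are uniformly $L$-Lipschitzian, meaning that all their iterates are $L$-Lipschitzian;
- $T$ and $S$ are demiclosed at zero;
- $\sum_n(l_n-1)<\infty$.

The step sizes depend on $L$, $\|A\|$ and $\|B\|$.

Asymptotically pseudo-contractive mappings and their "intermediate sense" and "total" variants were studied by Zhou [5], Qin, Cho and Kim [6], and Wang and Su [7]. Wang and Zhou [8] and Chima and Osilike [9] treated the corresponding split problems. It is known that shrinking projections [10] can dispense with demiclosedness; see Bauschke, Chen and Wang [11] for quasi-nonexpansive mappings. Boundedness assumptions were removed for asymptotically strict pseudo-contractions by Ge, Liang and Xiao [12]. For the general class (1.2), however, the convergence theorems known to us all keep a uniform condition on the iterates.

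The purpose of this paper is to determine how far that condition can be relaxed. Write $\varepsilon_n=l_n-1$, and suppose that this sequence is nonincreasing.

Theorem 3.1 gives strong convergence for continuous mappings whose iterates satisfy a pointwise continuity condition at the scale $\varepsilon_n$. This condition holds whenever

$$\liminf_{n\to\infty}\varepsilon_n\operatorname{Lip}(T^n)=0.\tag{1.3}$$

The theorem also covers the total class and identifies the limit.

Theorem 3.4 shows that, for regular $\{\varepsilon_n\}$ (Definition 2.5), the zero in (1.3) cannot be replaced by any positive number. This holds for every deterministic method in an infinite-dimensional separable space, even if $T$ is demiclosed at zero and has a unique fixed point. Corollary 3.5 combines the two theorems into a necessary and sufficient condition.

Several tools are borrowed. The Cauchy argument follows [11], the line search is of the type used by Iusem and Svaiter [13], and testing $T^n$ on the segment $[x,T^nx]$ is as in [5]. The lower bound uses the retraction theorem of Benyamini and Sternfeld [14] and a resisting oracle in the sense of Nemirovsky and Yudin [15].

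## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A mapping $T$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$\|y-P_Cx\|^2+\|x-P_Cx\|^2\le\|x-y\|^2\qquad(y\in C).\tag{2.1}$$

Throughout, $\{\varepsilon_n\}\subset[0,\infty)$ is nonincreasing with limit $0$, and $\psi:[0,\infty)\to[0,\infty)$ is continuous, convex and nondecreasing.

**Definition 2.1.** A mapping $T:C\to C$ with $F(T)\neq\emptyset$ is *$(\varepsilon_n,\psi)$-quasi-asymptotically pseudo-contractive* if

$$2\langle T^nx-x,x-p\rangle\le\varepsilon_n\psi(\|x-p\|)\qquad(x\in C,\ p\in F(T),\ n\ge1).\tag{2.2}$$

The left side equals $\|T^nx-p\|^2-\|x-p\|^2-\|T^nx-x\|^2$. Thus (1.2) implies (2.2) with $\psi(t)=t^2$ and $\varepsilon_n=\sup_{m\ge n}(l_m-1)$.

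In the total class, the right side of (2.2) is $\mu_n\phi(\|x-p\|)+\nu_n$, with $\mu_n,\nu_n\to0$ and $\phi$ continuous and increasing. This class is covered by taking $\varepsilon_n=\sup_{m\ge n}(\mu_m+\nu_m)$ and $\psi(t)=1+\phi(1)+\int_0^t\phi(s+1)\,ds$.

**Definition 2.2.** Put $\omega_n(x,\delta)=\sup\{\|T^ny-T^nx\|:y\in C,\ \|y-x\|\le\delta\}$. We say that $T$ satisfies *condition (E)* if

$$\liminf_{n\to\infty}\omega_n(x,c\varepsilon_n)=0\qquad\text{for all }x\in C,\ c>0.$$

Condition (E) holds if $\{T^n\}$ is equicontinuous at each point, and in particular if $T$ is uniformly Lipschitzian. It also holds if $T^n$ is $\alpha$-Hölder with constant $L_n$ and $\liminf_nL_n\varepsilon_n^\alpha=0$.

We use the following line search. Let $V:C\to C$ be continuous, $x\in C$, $d=Vx-x$ and $\lambda_j=2^{-j}/(1+\|d\|)$. Take the least $j\ge0$ with

$$\langle V(x+\lambda_jd)-(x+\lambda_jd),d\rangle\ge\tfrac12\|d\|^2,\tag{2.3}$$

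and put $\sigma(V,x)=x+\lambda_jd$. Such a $j$ exists: this is trivial if $d=0$, and otherwise the left side tends to $\|d\|^2>0$. Moreover, $\sigma(V,x)\in C$ and $\|\sigma(V,x)-x\|\le1$.

**Lemma 2.3.** *Let $T:C\to C$ be continuous and satisfy (E). Let $x\in C$ and $M>0$. Suppose that for each $n$ there is a sequence $x_i\to x$ in $C$ such that the points $u_i=\sigma(T^n,x_i)$ satisfy*

$$2\langle T^nu_i-u_i,u_i-x\rangle\le M\varepsilon_n\qquad\text{for all }i.$$

*Then $Tx=x$.*

**Proof.** Fix $n$ and $r\in(0,1]$. Put $V=T^n$, $e=M\varepsilon_n$ and $d=Vx-x$. We claim that

$$\|T^nx-x\|\le\max\{r,\ 4e/r+2\omega_n(x,2e/r)\}.\tag{2.4}$$

Assume $\|d\|\ge r$. For some $j_0$, inequality (2.3) is strict at $x$. By continuity, it holds with $j=j_0$ at $x_i$ for all large $i$. After passing to a subsequence, the line search therefore selects the same index $j$ at every $x_i$.

Then $u_i\to u=x+\lambda d$, where $\lambda=2^{-j}/(1+\|d\|)$. In the limit,

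$$\lambda\|d\|^2\le2\lambda\langle Vu-u,d\rangle=2\langle Vu-u,u-x\rangle\le e.$$

If $j=0$, this gives $\|d\|\le2e/r$, because $\|d\|/(1+\|d\|)\ge r/2$.

If $j\ge1$, the test fails at $j-1$ for every $x_i$. Hence $u'=x+2\lambda d\in C$ satisfies

$$\tfrac12\|d\|^2\ge\langle Vu'-u',d\rangle\ge\|d\|^2-2e-\|d\|\,\|Vu'-Vx\|.$$

Since $\|u'-x\|=2\lambda\|d\|\le2e/r$, we obtain (2.4).

Call an increasing sequence $\{n_i\}$ *good* if $\omega_{n_i}(x,c\varepsilon_{n_i})\to0$ for every $c>0$. By (2.4), $T^{n_i}x\to x$ along every good sequence. A good sequence exists, since (E) allows us to choose $n_i$ with $\omega_{n_i}(x,i\varepsilon_{n_i})\le1/i$.

For this sequence and each $c$, we have $T^{n_i}y\to x$ uniformly over $y\in C$ with $\|y-x\|\le c\varepsilon_{n_i}$. By continuity of $T$ at $x$, also $T^{n_i+1}y\to Tx$ uniformly over these $y$. As $\varepsilon_{n_i+1}\le\varepsilon_{n_i}$, the sequence $\{n_i+1\}$ is good. Thus $T^{n_i+1}x$ tends both to $x$ and to $Tx$. ∎

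**Lemma 2.4.** *If $T$ is continuous and satisfies (2.2) and (E), then $F(T)$ is closed and convex.*

**Proof.** Closedness follows from continuity. Let $x$ be a convex combination of $p,q\in F(T)$, and let $u=\sigma(T^n,x)$. Combining (2.2) at $u$ for $p$ and for $q$ gives

$$2\langle T^nu-u,u-x\rangle\le\varepsilon_n\psi(1+\|p-q\|).$$

Apply Lemma 2.3 with $x_i=x$. ∎

The rest of this section is needed only for the sharpness theorem.

**Definition 2.5.** A positive nonincreasing null sequence $\{\varepsilon_n\}$ is *regular* if at least one of the following holds:

(i) $\inf_n\varepsilon_{2n}/\varepsilon_n>0$;

(ii) $\sum_n\varepsilon_n<\infty$ and $\varepsilon_{m+n}\ge\varepsilon_m\varepsilon_n$ for all $m,n\ge1$.

Examples are $n^{-\alpha}$ and $(\log(n+1))^{-\alpha}$ for $\alpha>0$, and $q^n$ for $0<q<1$. We put $\varepsilon_0=1$.

**Lemma 2.6.** *Let $\{\varepsilon_n\}$ be regular. There are a countable set $J$ and a closed convex cone $\mathcal K\subset\ell^2(J)$ of nonnegative sequences with the following property. On $P=\{b\in\mathcal K:\|b\|=1\}$ there are a map $g:P\to P$, a point $b^0\in P$ and a constant $K_0\ge1$ such that, for all $b,b'\in P$, $j\in J$ and $n\ge0$,*

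$$(g^nb)_j\le\frac{K_0}{\varepsilon_n}b_j,\qquad\|g^nb-g^nb'\|\le\frac{K_0}{\varepsilon_n}\|b-b'\|,\qquad\langle g^nb^0,b^0\rangle\le K_0\varepsilon_n.\tag{2.5}$$

**Proof.** The case $n=0$ is trivial.

(i) After rescaling, we may assume $\varepsilon_1=1$. Let $q=\inf_n\varepsilon_{2n}/\varepsilon_n$, and put

$$\mu_j=\varepsilon_{2^j}^2-\varepsilon_{2^{j+1}}^2,\qquad J=\{j\ge0:\mu_j>0\},\qquad m_n=\sum_j\mu_j\exp(-n2^{-j}).$$

Then $\sum_j\mu_j=1$. Splitting the sum for $m_n$ at $j=\lceil\log_2n\rceil$ gives

$$\exp(-1)\,q^2\varepsilon_n^2\le m_n\le\Big(1+\sum_{i\ge1}q^{-2i}\exp(-2^{i-1})\Big)\varepsilon_n^2.$$

Hence both $m_n$ and $m_{2n}$ are comparable to $\varepsilon_n^2$.

Let $\mathcal K$ consist of the sequences $(\sqrt{\mu_j}\,a_j)\in\ell^2(J)$ with $a_j$ nonnegative and nondecreasing, and let $b^0=(\sqrt{\mu_j})$. The contraction $(\Delta b)_j=\exp(-2^{-j})b_j$ maps $\mathcal K$ into itself. For $b\in P$, Chebyshev's inequality for similarly ordered sequences gives

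$$\|\Delta^nb\|^2=\sum_j\mu_ja_j^2\exp(-2n2^{-j})\ge m_{2n}.$$

Put $gb=\Delta b/\|\Delta b\|$, so that $g^nb=\Delta^nb/\|\Delta^nb\|$. The three left sides in (2.5) are at most $b_j/\sqrt{m_{2n}}$, $2\|b-b'\|/\sqrt{m_{2n}}$ and $m_n/\sqrt{m_{2n}}$, respectively.

(ii) Here $\varepsilon_1\le1$. Take $J=\{0,1,\dots\}$ and

$$\mathcal K=\{b\ge0:b_{j+n}\ge\varepsilon_nb_j\text{ for all }j,n\}.$$

Let $g$ be the right shift, and let $b^0$ be the normalization of $(\varepsilon_j)_{j\ge0}\in\mathcal K$. The first two estimates are immediate. The third follows from $\sum_j\varepsilon_j\varepsilon_{j+n}\le\varepsilon_n\sum_j\varepsilon_j$. ∎

Let $\Pi_\varrho$ be the projection onto the ball of radius $\varrho$ about $0$. If $G$ is $\Lambda$-Lipschitzian and $G=G\circ\Pi_\varrho$, then

$$\min\{a,a'\}\,\|G(y/a)-G(y'/a')\|\le\Lambda(\|y-y'\|+\varrho|a-a'|)\qquad(a,a'>0).\tag{2.6}$$

Indeed, for $a\ge a'$, insert $G(y/a')$ and use $\|\Pi_\varrho(y/a)-\Pi_\varrho(y/a')\|\le\varrho(1-a'/a)$.

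By [14], the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of the closed unit ball. Composing with $\Pi_1$, we obtain on every infinite-dimensional Hilbert space a Lipschitzian map $R=R\circ\Pi_1$ into the unit sphere such that $Ry=y/\|y\|$ for $\|y\|\ge1$.

**Lemma 2.7.** *Let $\{\varepsilon_n\}$ be regular. There are a separable real Hilbert space $X$, a map $f=f\circ\Pi_4:X\to X$ and constants $K_1,\gamma>0$ such that, for all $t\in X$ and $n\ge1$,*

$$\|ft\|\le4,\qquad\|ft-t\|\ge\gamma,\qquad\operatorname{Lip}(f^n)\le K_1/\varepsilon_n,\qquad\langle f^nt-t,t\rangle\le K_1\varepsilon_n.$$

**Proof.** We first construct a set $N$ on which every iterate of a map $h$ moves every point by a fixed amount. We then retract onto $N$, reversing certain directions for points that are not close to $N$.

**Step 1. The set $N$.** Let $Y$ be an infinite-dimensional separable complex Hilbert space, equipped with the real part of its inner product. Take the objects of Lemma 2.6, and put

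$$X=L^2\big([0,1];\ \ell^2(J\times\{0,1,2\};Y)\oplus Y\big).$$

Write its elements as $t=((t_{jk}),t_*)$.

Let $\xi=\exp(2\pi i/3)$ and $c_k(z)=2+\operatorname{Re}(\xi^kz)$ for $|z|\le1$. Then $1\le c_k\le3$, and

$$\sum_kc_k(z)=6,\qquad\sum_k\xi^{-k}c_k(z)=\tfrac32z,\qquad\sum_kc_k(z)^2=12+\tfrac32|z|^2,$$

$$\sum_k(c_k(z)-c_k(z'))^2=\tfrac32|z-z'|^2.$$

Let $b\in P$. Let $v=(z,\zeta)$ be a measurable function from $[0,1]$ to the unit sphere of $\mathbb C\oplus Y$, and let $w_{jk}$ be measurable functions from $[0,1]$ to the unit sphere of $Y$. Put

$$[b,v,w]=\big((b_jc_k(z)w_{jk}),\ \zeta\big)\in X,$$

and let $N$ be the set of all such points. Their norms lie between $3$ and $4$. A point of $N$ determines $b$ and $v$, and it determines $w_{jk}$ whenever $b_j>0$.

Put $e_n(\alpha)=\exp(2\pi in\alpha)$ and

$$h[b,v,w]=[gb,e_1v,w].$$

This is well defined, since $b_j=0$ implies $(gb)_j=0$ by (2.5). Moreover, $h^n[b,v,w]=[g^nb,e_nv,w]$.

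Let $u=[b,v,w]$ and $n\ge1$. Then $\|h^nu\|=\|u\|$. Since $b$ and $g^nb$ are unit vectors,

$$\|h^nu-u\|^2\ge\int_0^1|e_n-1|^2\big(\tfrac32|z|^2+\|\zeta\|^2\big)\,d\alpha\ge2.$$

Consequently,

$$\langle h^nu,u\rangle\le\|u\|^2-1.\tag{2.7}$$

**Step 2. A retraction onto $N$.** Let $U=\{t\in X:\|t\|\le4\}$. For $t\in U$, put $\chi(t)=\min\{1,(\|t\|-2)_+\}$ and

$$\tilde b(t)=\chi(t)\,P_{\mathcal K}\Big(\Big(\tfrac16\int_0^1\sum_k\|t_{jk}\|\,d\alpha\Big)_{j}\Big),\qquad\tilde z(t)=\tfrac23\sum_k\xi^{-k}\Big(\sum_j\|t_{jk}\|^2\Big)^{1/2}.$$

The vector $\tilde b(t)+(1-\|\tilde b(t)\|)_+b^0$ belongs to $\mathcal K$. Its norm is at least $1/2$, since both summands are nonnegative. Let $b(t)\in P$ be its normalization.

Pointwise in $\alpha$, define

$$v(t)=(z(t),\zeta(t))=R\big(\chi(t)(\tilde z(t),t_*)+(1-\chi(t))(1,0)\big),$$

$$\rho_{jk}(t)=b_j(t)c_k(z(t)),\qquad w_{jk}(t)=R\big(8t_{jk}/\rho_{jk}(t)\big).$$

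The first $R$ acts on $\mathbb C\oplus Y$ and the second on $Y$. If $b_j(t)=0$, let $w_{jk}(t)$ be a fixed unit vector.

The maps $t\mapsto b(t)$ and $t\mapsto v(t)$ are Lipschitzian on $U$, with values in $\ell^2$ and $L^2$ respectively. For $\|t\|\le2$ we have $b(t)=b^0$ and $\zeta(t)=0$.

For $n\ge0$, set

$$G_nt=[g^nb(t),e_nv(t),w(t)].$$

The identities for $c_k$ show that $G_0t=t$ for $t\in N$.

Let $\rho^n_{jk}(t)=(g^nb(t))_j\,c_k(e_nz(t))$. By (2.5), $\rho_{jk}^n\le3K_0\rho_{jk}/\varepsilon_n$, and $t\mapsto\rho^n(t)$ has Lipschitz constant $O(1/\varepsilon_n)$ as a map into $L^2([0,1];\ell^2)$. Denote the quantities belonging to a second point $t'\in U$ by primes. Then (2.6) gives, pointwise,

$$
\begin{aligned}
\|\rho^n_{jk}w_{jk}-\rho'^{\,n}_{jk}w'_{jk}\|
&\le|\rho^n_{jk}-\rho'^{\,n}_{jk}|+\min\{\rho^n_{jk},\rho'^{\,n}_{jk}\}\|w_{jk}-w'_{jk}\|\\
&\le|\rho^n_{jk}-\rho'^{\,n}_{jk}|+\frac{3K_0\operatorname{Lip}(R)}{\varepsilon_n}\big(8\|t_{jk}-t'_{jk}\|+|\rho_{jk}-\rho'_{jk}|\big).
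\end{aligned}
$$

If $\rho_{jk}$ or $\rho'_{jk}$ vanishes, so does the minimum, and the estimate remains true. Taking $L^2$ norms, we obtain $\operatorname{Lip}(G_n)\le K_2/\varepsilon_n$ for a constant $K_2$ and all $n\ge0$.

**Step 3. The map $f$.** Put

$$\eta=\frac1{12(1+K_2)},\qquad\varphi(t)=\pi\min\{1,\operatorname{dist}(t,N)/\eta\}.$$

For $t\in U$, define

$$ft=[gb(t),e_1v(t),\exp(i\varphi(t))w(t)],$$

and extend $f$ to $X$ by $f=f\circ\Pi_4$. Then $f(X)\subset N$ and $f=h$ on $N$. Hence

$$f^nt=[g^nb(t),e_nv(t),\exp(i\varphi(t))w(t)]\qquad(t\in U,\ n\ge1).$$

It follows that $\operatorname{Lip}(f^n)\le K_2/\varepsilon_n+4\pi/\eta=O(1/\varepsilon_n)$. Also,

$$\sqrt2\le\|f^2t-ft\|\le\operatorname{Lip}(f)\|ft-t\|,$$

which provides $\gamma$.

**Step 4. The last inequality.** If $\|t\|>4$, then $\langle f^nt,t\rangle\le4\|t\|\le\|t\|^2$.

Suppose that $t\in U$ and $\operatorname{dist}(t,N)<\eta$. Put $u=G_0t$. Since $G_0$ fixes $N$, we have $\|t-u\|\le(1+K_2)\eta=1/12$. The phase factor multiplies a nonnegative part of $\langle h^nu,u\rangle$ by $\cos\varphi(t)$, so $\langle f^nt,u\rangle\le\langle h^nu,u\rangle$. By (2.7),

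$$\langle f^nt,t\rangle-\|t\|^2\le\langle f^nt,u\rangle-\|u\|^2+12\|t-u\|\le0.$$

Finally, suppose that $t\in U$ and $\operatorname{dist}(t,N)\ge\eta$, so that the phase factor is $-1$. When $\rho_{jk}>0$,

$$\langle-w_{jk},t_{jk}\rangle\le\rho_{jk}/8.$$

Indeed, the left side equals $-\|t_{jk}\|$ if $\|t_{jk}\|\ge\rho_{jk}/8$, and it is always at most $\|t_{jk}\|$. Since $\sum_kc_k^2\le16$, we obtain

$$\langle f^nt,t\rangle\le2\langle g^nb(t),b(t)\rangle+\|\zeta(t)\|_{L^2}\|t\|.$$

For $\|t\|\ge2$, the right side is at most $2+\|t\|\le\|t\|^2$. For $\|t\|\le2$, it equals $2\langle g^nb^0,b^0\rangle\le2K_0\varepsilon_n$. ∎

## 3 Main Results

**Theorem 3.1.** *Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. Let $T:C\to C$ and $S:Q\to Q$ be continuous $(\varepsilon_n,\psi)$-quasi-asymptotically pseudo-contractive mappings satisfying (E).*

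*Choose $(x_0,y_0)\in H_1\times H_2$ and a sequence $\{n_k\}$ of positive integers in which every positive integer occurs infinitely often. In the Hilbert space $H_1\times H_2\times\mathbb R$, put $w_0=(x_0,y_0,0)$ and*

$$D_1=\{(x,y,\tau)\in C\times Q\times\mathbb R:\ \tau\ge\psi(2\|(x,y)-(x_0,y_0)\|)\}.$$

*For $k\ge1$, with $n=n_k$, define*

$$
\left\{
\begin{aligned}
&w_k=(x_k,y_k,\tau_k)=P_{D_k}w_0,\\
&u_k=\sigma(T^n,x_k),\qquad v_k=\sigma(S^n,y_k),\\
&D_{k+1}=\{(x,y,\tau)\in D_k:\ \langle Ax-By,Ax_k-By_k\rangle\le0,\\
&\qquad\qquad2\langle T^nu_k-u_k,u_k-x\rangle\le\varepsilon_n(\tau+\psi(2\|u_k-x_0\|)),\\
&\qquad\qquad2\langle S^nv_k-v_k,v_k-y\rangle\le\varepsilon_n(\tau+\psi(2\|v_k-y_0\|))\}.
\end{aligned}
\right.\tag{3.1}
$$

*Then $\Omega$ is closed and convex, and the following hold.*

1. *If $\Omega\ne\emptyset$, the scheme is well defined and $(x_k,y_k)\to P_\Omega(x_0,y_0)$.*
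2. *If $\Omega=\emptyset$, either some $D_k$ is empty or $\|w_k\|\to\infty$.*

**Proof.** The set $\Omega$ is closed and convex by Lemma 2.4. Suppose first that $\Omega\neq\emptyset$. The argument has five steps.

**Step 1. The sets $D_k$ are nonempty, closed and convex.**

The set $D_1$ is the epigraph of a continuous convex function over $C\times Q$, and all later constraints are affine in $(x,y,\tau)$.

Let $(p,q)\in\Omega$ and $\hat\tau=\psi(2\|(p,q)-(x_0,y_0)\|)$. Then $(p,q,\hat\tau)\in D_1$. Since $\|u_k-p\|\le2\max\{\|u_k-x_0\|,\|p-x_0\|\}$,

$$\psi(\|u_k-p\|)\le\hat\tau+\psi(2\|u_k-x_0\|).$$

By (2.2), the point $(p,q,\hat\tau)$ satisfies the constraint for $T$, and in the same way the constraint for $S$. It satisfies the remaining constraint because $Ap=Bq$. By induction, it belongs to every $D_k$. In particular,

$$\|w_k-w_0\|\le\|(p,q,\hat\tau)-w_0\|.\tag{3.2}$$

**Step 2. The sequence $\{w_k\}$ converges strongly.**

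For $m\ge k$ we have $w_m\in D_k$. Hence (2.1) gives

$$\|w_m-w_k\|^2\le\|w_m-w_0\|^2-\|w_k-w_0\|^2.$$

Thus $\|w_k-w_0\|$ is nondecreasing. It is bounded by (3.2), so $\{w_k\}$ is a Cauchy sequence. Its limit $w^*=(x^*,y^*,\tau^*)$ belongs to every $D_k$.

**Step 3. $Ax^*=By^*$.**

Since $w^*\in D_{k+1}$, we have $\langle Ax^*-By^*,Ax_k-By_k\rangle\le0$. Letting $k\to\infty$ gives $\|Ax^*-By^*\|^2\le0$.

**Step 4. $x^*\in F(T)$ and $y^*\in F(S)$.**

Because $\|u_k-x_k\|\le1$, the number

$$M=1+\tau^*+\sup_k\psi(2\|u_k-x_0\|)$$

is finite. Fix $n$. For each of the infinitely many $k$ with $n_k=n$, the relation $w^*\in D_{k+1}$ gives

$$2\langle T^nu_k-u_k,u_k-x^*\rangle\le M\varepsilon_n.$$

Lemma 2.3 yields $Tx^*=x^*$. The same argument gives $Sy^*=y^*$. Thus $(x^*,y^*)\in\Omega$.

**Step 5. The limit is the nearest solution.**

Let $s=\|(x^*,y^*)-(x_0,y_0)\|$ and $s_0=\operatorname{dist}((x_0,y_0),\Omega)$. Use $w^*\in D_1$, and apply (3.2) with $(p,q)=P_\Omega(x_0,y_0)$. This gives

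$$s^2+\psi(2s)^2\le s^2+(\tau^*)^2\le s_0^2+\psi(2s_0)^2.$$

The function $s\mapsto s^2+\psi(2s)^2$ is strictly increasing, so $s\le s_0$. This proves (1).

For (2), suppose that every $D_k$ is nonempty and that $\|w_k\|\not\to\infty$. Then the nondecreasing sequence $\|w_k-w_0\|$ is bounded, and Steps 2–4 produce a point of $\Omega$. ∎

**Remark 3.2.** Every problem satisfying the hypotheses of [4, Theorem 3.1] is covered by Theorem 3.1. Our scheme differs from theirs, and we do not rely on their proof. Their sets are defined by inequalities of the form $\|z-w\|^2\le\rho\|x-w\|^2$ in the variable $w$. For $\rho>1$ and $z\ne x$, such an inequality describes the exterior of a ball, which is not convex. The epigraph variable $\tau$ in (3.1) restores convexity without requiring a bound on $\Omega$. The constraints in (3.1) accumulate, and no rate of convergence is claimed.

**Corollary 3.3.** *Let $T:C\to C$ and $S:Q\to Q$ satisfy (1.2) with $l_n\downarrow1$, and let $\Omega\ne\emptyset$. Suppose that $T^n$ and $S^n$ are $L_n$-Lipschitzian for every $n$, with*

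$$\liminf_{n\to\infty}(l_n-1)L_n=0.$$

*Then (3.1), with $\varepsilon_n=l_n-1$ and $\psi(t)=t^2$, gives $(x_k,y_k)\to P_\Omega(x_0,y_0)$.*

**Proof.** Since $\omega_n(x,c\varepsilon_n)\le c\,\varepsilon_nL_n$, condition (E) holds. ∎

If $l_n-1$ is also summable, as in [4], then any growth $L_n=O(n\log(n+1))$ is allowed, because $\sum_n1/(n\log(n+1))=\infty$.

For example, let $T_0$ be uniformly Lipschitzian and satisfy (1.2) with such a sequence. Let $Wz=\exp(i|z|)z$ on the closed unit disc of $\mathbb C$. Then $F(W)=\{0\}$ and $W^nz=\exp(in|z|)z$. The product $T=T_0\times W$ satisfies (1.2) with the same $l_n$, and $\operatorname{Lip}(T^n)=O(n)$. So Corollary 3.3 applies, although the iterates of $T$ are not even equicontinuous.

We now show that the growth condition cannot be weakened. A *deterministic method* is a rule which, at each step, selects a point, receives the value of the mapping at that point, and outputs an approximation. Both choices may be arbitrary functions of the values received so far.

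For the SEFPP, the method may evaluate both $T$ and $S$, and it knows $A$, $B$ and $\{l_n\}$. Schemes that use finitely many evaluations per iteration, including (3.1), fit this description after repeating outputs.

**Theorem 3.4.** *Let $\{\varepsilon_n\}$ be regular, and let $H$ be an infinite-dimensional separable real Hilbert space. There is a constant $K$, depending only on $\{\varepsilon_n\}$, with the following property. For every $\kappa>0$ and every deterministic method, there is a mapping $T:H\to H$ such that*

1. *$T$ has exactly one fixed point and is demiclosed at zero;*
2. *$T$ satisfies (1.2) with $l_n=1+\kappa\varepsilon_n$;*
3. *$\operatorname{Lip}(T^n)\le K/\varepsilon_n$ for all $n\ge1$;*
4. *the outputs of the method do not converge strongly to the fixed point of $T$.*

*In particular, $\sup_n(l_n-1)\operatorname{Lip}(T^n)\le\kappa K$ can be made arbitrarily small.*

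**Proof.** Take $X,f,K_1,\gamma$ from Lemma 2.7, and identify $H$ with $\ell^2\oplus X$. Choose $\theta\in(0,1/2]$ with $8\theta^2K_1\le\kappa$.

**Step 1. A family of mappings.** Let $r:\ell^2\to[0,1]$ be $2$-Lipschitzian. Put $a=\theta r(s)$ and

$$T_r(s,t)=\big(s,\ af(t/a)\big),$$

where the second component is $0$ if $a=0$. Then $T_r^n(s,t)=(s,af^n(t/a))$. For $x=(s,t)$, Lemma 2.7 gives

$$\|T_rx-x\|\ge\gamma\theta r(s),\qquad\|t\|\le\|T_rx-x\|+4\theta r(s).\tag{3.3}$$

Hence $F(T_r)=r^{-1}(0)\times\{0\}$.

Let $a'=\theta r(s')$, so that $|a-a'|\le\|s-s'\|$. By (2.6),

$$\|af^n(t/a)-a'f^n(t'/a')\|\le4|a-a'|+\frac{K_1}{\varepsilon_n}\big(\|t-t'\|+4|a-a'|\big).$$

This is also true if $aa'=0$, since $\|f^nt\|\le4$. Thus (3) holds with $K=5\varepsilon_1+5K_1$.

If $r(p)=0$, then $a\le2\theta\|s-p\|$. For $a>0$,

$$2\langle T_r^nx-x,x-(p,0)\rangle=2a^2\langle f^n(t/a)-t/a,\ t/a\rangle\le2a^2K_1\varepsilon_n\le\kappa\varepsilon_n\|x-(p,0)\|^2.$$

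For $a=0$, the left side is $-2\|t\|^2\le0$. So (2) holds whenever $r$ has a zero.

**Step 2. Choosing $r$ against the method.** Call a pair $(c,m)$, with $c\in\ell^2$ and $m\ge4$ an integer, a *well* with centre $c$ and level $m$. For a set $\mathcal W$ of wells, put

$$r_{\mathcal W}(s)=\min\Big\{1,\ \inf_{(c,m)\in\mathcal W}\big(4^{-m}+\|s-c\|^2\big)\Big\}.$$

This function is $2$-Lipschitzian. We enlarge $\mathcal W$ while the method runs, answering each query with the current mapping $T_{r_{\mathcal W}}$. The answer at $(s,t)$ depends on $\mathcal W$ only through $r_{\mathcal W}(s)$.

Call a unit vector $e\in\ell^2$ *fresh* if it is orthogonal to all current centres, to all previously chosen fresh vectors, and to the first components of all previous queries. A fresh vector exists at every step. If $(c,m)\in\mathcal W$, $e$ is fresh and $\lambda\ge2^{-m}$, then every previous query satisfies

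$$\|s-c-\lambda e\|^2=\|s-c\|^2+\lambda^2\ge\|s-c\|^2+4^{-m}.$$

Thus adding a well with centre $c+\lambda e$ changes no previous answer.

Start with the well $(c_4,4)$, where $c_4=0$. Stage $i\ge4$ begins with a well $(c_i,i)$. Add $(c_i+e_i,i)$ with $e_i$ fresh; this starts the *side chain* of the stage. Then let the method perform one step at a time, and act as follows after each step.

- If the first component of the output is at distance at least $1/2$ from $c_i$, add $(c_{i+1},i+1)$, where $c_{i+1}=c_i+2^{-i}e$ with $e$ fresh. Pass to stage $i+1$.
- Otherwise, let $(d,m)$ be the last well of the side chain. Append $(d+2^{-m}e,m+1)$ with $e$ fresh, and remain in stage $i$.

Every centre in the side chain of stage $i$ lies within $2^{1-i}$ of $c_i+e_i$.

Let $\mathcal W$ be the set of all wells ever added, and put $r=r_{\mathcal W}$ and $T=T_r$. Every answer given is a value of this $T$. Hence we have described the run of the method on $T$.

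**Step 3. The method fails.** There are two cases.

If some stage $i$ never ends, the centres of its side chain converge to a point $p$ with $\|p-c_i\|\ge7/8$. The first components of the outputs eventually remain within $1/2$ of $c_i$, so they do not converge to $p$.

If every stage ends, then $c_i\to p$ for some $p$, and $\|p-c_i\|\le1/8$ for all $i$. The output ending each stage has its first component at distance at least $3/8$ from $p$. Again there is no convergence to $p$.

In both cases $r(p)=0$. It remains to prove that

$$r(s_k)\to0\quad\Longrightarrow\quad s_k\rightharpoonup p.\tag{3.4}$$

If $r(s_k)\to0$, there are wells $(d_k,m_k)\in\mathcal W$ with $m_k\to\infty$ and $\|s_k-d_k\|\to0$.

In the first case, these wells eventually belong to the infinite side chain, so $d_k\to p$. In the second case, each stage has finitely many wells. Thus $d_k$ lies within $2^{1-i_k}$ of $c_{i_k}$ or of $c_{i_k}+e_{i_k}$, where $i_k\to\infty$. The vectors $e_i$ are orthonormal, so $d_k\rightharpoonup p$. This proves (3.4).

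Applied to constant sequences, (3.4) shows that $p$ is the only zero of $r$. Hence $F(T)=\{(p,0)\}$, and (4) follows. Finally, if $x_k-Tx_k\to0$, then (3.3) and (3.4) give $x_k\rightharpoonup(p,0)$. Thus $T$ is demiclosed at zero, and (1) holds. ∎

**Corollary 3.5.** *Let $\{\varepsilon_n\}$ be regular, and let $\{L_n\}$ be positive. Let $H_1$ be infinite-dimensional and separable. Consider all problems (1.1) with $\Omega\ne\emptyset$ in which $T:H_1\to H_1$ and $S:H_2\to H_2$ satisfy (1.2) with $l_n=1+\varepsilon_n$, and*

$$\sup_n\frac{\operatorname{Lip}(T^n)+\operatorname{Lip}(S^n)}{L_n}<\infty.$$

*A deterministic method converging strongly to a solution of every such problem exists if and only if*

$$\liminf_{n\to\infty}\varepsilon_nL_n=0.$$

**Proof.** Sufficiency follows from Corollary 3.3, since (3.1) does not use the Lipschitz constants. If the lower limit is positive, then $1/\varepsilon_n=O(L_n)$. Take $S=I$, $A=0$ and $B=0$, and apply Theorem 3.4 with $\kappa=1$. ∎

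**Remark 3.6.** Lemma 2.4 fails at the same threshold. In Step 1 of the proof of Theorem 3.4, take $r=\min\{1,\operatorname{dist}(\cdot,Z)\}$, where $Z\subset\ell^2$ is any nonempty closed set. The resulting mapping satisfies (2) and (3), and its fixed point set is $Z\times\{0\}$.

Some restriction on $\{\varepsilon_n\}$ is necessary in Theorem 3.4. If $\varepsilon_n^{1/n}\to0$, then every Lipschitzian $T$ satisfies (1.3), because $\operatorname{Lip}(T^n)\le\operatorname{Lip}(T)^n$. We do not claim sharpness for sequences that are not regular.
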